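\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\F}{\mathcal F_N}
\newcommand{\G}{\mathcal G_N}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{center}
{\large\bf Dyson's free energy functional as a sharp lower bound\\
for the log-gas with $0<\beta\le 2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Dyson's continuum theory of the log-gas assigns to a density $\rho$ on the
circle the free energy
$\frac\beta2N^2I[\rho]+(1-\frac\beta2)N\int\rho\log\rho$, where $I$ is the
logarithmic energy. This is normally read as the start of a large-$N$
expansion. We prove that for $0<\beta\le2$ it is a lower bound, for every $N$
and with no error term, on the relative entropy with respect to the circular
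ensemble of any $N$-particle distribution with density $\rho$. For $\beta<2$,
equality holds precisely for the Poisson kernel of chaotic scattering with
scalar mean. For $\beta>2$ and $N\ge2$ the bound is false. The proof is a
monotonicity formula for the Poisson semigroup, derived from an identity for
Dunkl operators. For $0<\beta<2$ we deduce a sharp M\"obius invariant
inequality joining those of Lebedev--Milin and Szeg\H{o}, a bound on the gap
probability valid for all $N$, and the free energy through order $N$ of the
log-gas on the line in a general lower semicontinuous confining potential.
\end{quote}

\section{Introduction}

The eigenvalues $z_j=e^{i\theta_j}$ of Dyson's circular ensembles \cite{Dy62}
behave as $N$ unit charges with logarithmic repulsion at inverse temperature
$\beta$. Let $dm=d\theta/2\pi$, and put
\[
g:=\beta/2,\qquad a:=1+g(N-1).
\]
With respect to $m^{\otimes N}$, the probability density function (p.d.f.) is
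\begin{equation}\label{cbe}
\frac1{c_N}\prod_{1\le j<k\le N}|z_j-z_k|^\beta,\qquad
c_N=\frac{\Gamma(1+gN)}{\Gamma(1+g)^N}.
\end{equation}
This makes sense for all $\beta>0$. We call the measure $Q_0$ and denote its
averages by $\langle\cdot\rangle$. A scattering matrix with mean $\mu1_N$,
$|\mu|<1$, is described instead by the Poisson kernel \cite{Hu63,MPS85}, whose
eigenvalue distribution is
\begin{equation}\label{pk}
dQ_\mu=\prod_{j=1}^N\pi_\mu(z_j)^a\,dQ_0,\qquad
\pi_\mu(z):=\frac{1-|\mu|^2}{|1-\mu^*z|^2}.
\end{equation}
Baker, Forrester and Pearce \cite{BFP98} studied (\ref{pk}) as a log-gas with
an external charge of size proportional to $N$, and proved its reproducing
property for all $\beta>0$. They also used the fact that $Q_\mu$ is the image
of $Q_0$ under $z_j\mapsto(z_j+\mu)/(1+\mu^*z_j)$. This shows that the density
per particle is exactly $\pi_\mu$, and that the large-$N$ variance of a linear
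statistic does not depend on $\mu$.

The general question behind such calculations is how much it costs to give the
gas a prescribed density. By the density $\rho$ of a distribution $P$ of $N$
points we mean the average of its one-point marginals, so that
$\int\rho\,dm=1$. The cost of $P$, which is $\beta$ times its excess free
energy, is the relative entropy $H(P|Q_0)=\int\log(dP/dQ_0)\,dP$. Dyson
\cite[Part II]{Dy62} argued that for large $N$ the least cost at given $\rho$
is approximately
\begin{equation}\label{dyson}
\F[\rho]:=gN^2I[\rho]+(1-g)N\Ent[\rho],
\end{equation}
where, with $u_k:=\int u\,z^{-k}dm$ denoting Fourier coefficients,
\[
I[\rho]:=-\iint\log|z-z'|\,\rho(z)\rho(z')\,dm\,dm
=\sum_{k\ge1}\frac{|\rho_k|^2}k,\qquad
\Ent[\rho]:=\int\rho\log\rho\,dm .
\]
The first term of (\ref{dyson}) is macroscopic electrostatics. The second
treats the gas as locally uniform. This functional underlies the Coulomb fluid
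method for gap probabilities and large deviations (see e.g.\ \cite{Fo10}).

The known justifications of (\ref{dyson}) at general $\beta$ are asymptotic.
The first term is a large deviation rate function \cite{BG97}. The second has
been obtained as the order $N$ term of the free energy, for analytic
potentials \cite{BG13,Sh13} and for potentials whose equilibrium measure is
sufficiently regular \cite{LS17}. The Poisson kernel suggests that more is
true. Indeed $I[\pi_\mu]=\Ent[\pi_\mu]=-\log(1-|\mu|^2)$ and
$gN^2+(1-g)N=aN$, so that
\begin{equation}\label{exact}
H(Q_\mu|Q_0)=aN\Ent[\pi_\mu]=\F[\pi_\mu]
\end{equation}
at every $N$. Our main result is that, for $\beta\le2$, (\ref{exact}) is the
case of equality in a general inequality. For real $f\in L^2(m)$ write
\[
D[f]:=\sum_{k\ge1}k|f_k|^2 .
\]
At $\beta=2$, terms with coefficient $1-g$ and factors with exponent $1-g$ are
to be omitted.

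\begin{theorem}\label{main}
Let $0<\beta\le2$ and $N\ge1$.

{\rm(a)} If $H(P|Q_0)<\infty$ and $P$ has density $\rho$, then
\begin{equation}\label{A}
H(P|Q_0)\ge\F[\rho].
\end{equation}

{\rm(b)} If $D[f]<\infty$, and $w\in L^1(m)$ is non-negative with $w_0>0$,
then
\begin{equation}\label{B}
\Big\langle\prod_{j=1}^Ne^{f(z_j)}w(z_j)^{1-g}\Big\rangle
\le e^{Nf_0+D[f]/g}\,w_0^{(1-g)N}.
\end{equation}

{\rm(c)} Suppose $\beta<2$. Equality holds in {\rm(\ref{A})} if and only if
$P=Q_\mu$ for some $|\mu|<1$. It holds in {\rm(\ref{B})} if and only if
$w=w_0\pi_\mu$ and $f=gN\log\pi_\mu+{\rm const}$ for some $|\mu|<1$.

The restriction on $\beta$ is necessary: for each $\beta>2$ and $N\ge2$ there
is a $P$ violating {\rm(\ref{A})}.
\end{theorem}

Inequality (\ref{A}) is of the type of Lieb and Oxford \cite{LO81}, in that it
bounds the effect of correlations by a local functional of the density. Here
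the constant is exactly that of the uniform gas.

In Section 2 we recall the known special cases of (\ref{B}) and then prove
parts (a)--(c). In Section 3 we derive finite-$N$ fluctuation bounds for
$\beta\le2$, and give the counterexample for $\beta>2$. In Section 4 we show
that for $\beta\le2$ the bound (\ref{A}) is accurate to $o(N)$ whenever
$\Ent[\rho]<\infty$. For $\beta<2$ this determines the order $N$ term of the
free energy in a confining potential on the line, with no regularity
assumption on the equilibrium measure. We finish with the gap probability,
the problem for which Dyson introduced (\ref{dyson}).

\section{The Poisson kernel as an extremal distribution}

\subsection{Known cases}

For $\beta=2$ the l.h.s.\ of (\ref{B}) is a Toeplitz determinant, and
(\ref{B}) is the classical statement that it lies below its strong Szeg\H{o}
asymptote \cite{Si05}. If also $N=1$, this is the Lebedev--Milin inequality
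\cite{LM65}
\begin{equation}\label{LM}
\log\int e^f dm\le f_0+D[f].
\end{equation}
For $\beta\le2$ and $w=1$, (\ref{B}) can be read off from the norms of the
Jack polynomials. See Jiang and Matsumoto \cite{JM15} for the underlying
moment bounds and Gorbunov \cite{Go} for the inequality. That case yields only
the first term of (\ref{dyson}). Berman \cite{Be19} has used complex geometry
to prove sharp bounds in terms of the Dirichlet norm for the two-dimensional
Coulomb gas. Large-$N$ asymptotics of the average in (\ref{B}), for smooth and
for Fisher--Hartwig weights, are given in \cite{Jo88,La21,CMNN26}. None of
these results is needed for the proof.

\subsection{An operator identity for general $\beta$}

In this subsection $\beta>0$ is arbitrary. The reproducing property in
\cite{BFP98} concerns symmetric analytic functions in $L^2(Q_0)$. We enlarge
this space by singling out one particle, a device familiar from the theory of
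the Calogero--Sutherland model \cite{SV15}. Let $\mathcal P$ be the space of
polynomials in $z_1,\dots,z_N$ which are symmetric in $z_2,\dots,z_N$. Let
$\mathcal H$ be its closure for the inner product $(F,G)=\langle FG^*\rangle$.
By rotation invariance, homogeneous polynomials of different degrees are
orthogonal.

Multiplication by $z_1$ is an isometry $M$ of $\mathcal H$. Its adjoint
$M^\dagger$ on $\mathcal H$ lowers the degree by one and annihilates
constants. Symmetrization in all $N$ variables is an orthogonal projection
$\Pi$. With $s_{1j}$ the exchange of $z_1$ and $z_j$, we have
$N\Pi=1+\sum_{j\ge2}s_{1j}$ on $\mathcal H$. The Dunkl operator \cite{Du89}
\[
T:=\frac\partial{\partial z_1}+g\sum_{j=2}^N\frac{1}{z_1-z_j}(1-s_{1j})
\]
preserves $\mathcal P$, and $X:=MT$ also preserves the degree.

We need two standard facts (see e.g.\ \cite{BF98}). First, $X$ is symmetric on
$\mathcal P$. To see this, let $\Omega$ be the p.d.f.\ (\ref{cbe}) and write
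\[
X=-i\,\Omega^{-1/2}\frac\partial{\partial\theta_1}\Omega^{1/2}
+\frac{ig}2\sum_{j\ge2}\cot\Big(\frac{\theta_1-\theta_j}2\Big)s_{1j}
+\frac g2\sum_{j\ge2}(1-s_{1j}).
\]
Each term defines a Hermitian form on polynomials. The integrals converge, and
integration by parts is allowed, because $|\theta_1-\theta_j|^{\beta-1}$ is
integrable. Second, direct calculation gives
\begin{equation}\label{comm}
TM-MT=1+g\sum_{j\ge2}s_{1j}=(1-g)+gN\Pi=:C\qquad\hbox{on }\mathcal P.
\end{equation}

The range of $X$ lies in that of $M$, so $MM^\dagger X=X$. Taking adjoints in
each degree and using (\ref{comm}), we find
\[
X=XMM^\dagger=M(TM)M^\dagger=M(X+C)M^\dagger .
\]
Iteration of this relation terminates in each degree, and gives
$X=\sum_{k\ge1}M^kC(M^\dagger)^k$. Hence, with $U_k:=(M^\dagger)^kF$,
\begin{equation}\label{key}
(XF,F)=\sum_{k\ge1}\Big((1-g)\|U_k\|^2+gN\|\Pi U_k\|^2\Big).
\end{equation}

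For symmetric $F$ we have simply $XF=z_1\partial F/\partial z_1$. Both sides
of (\ref{key}) are additive over homogeneous components, so (\ref{key})
extends to all symmetric $F$ analytic in a neighbourhood of the closed unit
polydisc. Note that the coefficients $1-g$ and $gN$ are in the same ratio as
those of (\ref{dyson}), and that both are non-negative exactly when
$\beta\le2$.

\subsection{Monotonicity under the Poisson semigroup}

Now let $0<\beta\le2$. In proving (\ref{B}) we may assume $f_0=0$ and $w_0=1$.
We deform $f$ and $w$ along a semigroup, in the spirit of heat flow proofs of
sharp inequalities \cite{CLL04}. Let $\Lambda$ multiply the $k$th Fourier
coefficient by $|k|$, and for $s>0$ put $u^{(s)}:=e^{-s\Lambda}u$. Then
$f^{(s)}$ and $w^{(s)}$ are real analytic, and $w^{(s)}>0$. Define
\begin{equation}\label{J}
J(s):=\log\Big\langle\prod_{j=1}^Ne^{f^{(s)}(z_j)}w^{(s)}(z_j)^{1-g}\Big\rangle
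-\frac1gD[f^{(s)}].
\end{equation}
This function is smooth on $(0,\infty)$ and tends to $0$ as $s\to\infty$. We
will express $J'(s)$ as a sum of squares.

Fix $s$ and drop the superscript. If $\rho$ is the density of the ensemble
obtained by weighting $Q_0$ with the product in (\ref{J}), then
\begin{equation}\label{Jprime}
J'(s)=\frac2g\sum_{k\ge1}k^2|f_k|^2
-N\int\rho\,\Big(\Lambda f+(1-g)\frac{\Lambda w}w\Big)dm .
\end{equation}
Write $w=|\psi|^2$ on the circle, where $\psi(z)=\sum_{n\ge0}\psi_nz^n$ is
analytic and zero-free in a disc of radius greater than one. Put
\[
\phi(z):=\psi(z)^{1-g}\exp\Big(\sum_{k\ge1}f_kz^k\Big),\qquad
F:=\prod_{j=1}^N\phi(z_j).
\]
Then $|F|^2$ is the product in (\ref{J}). Consequently
$\langle u(z_1)|F|^2\rangle=\|F\|^2\int u\rho\,dm$ for bounded $u$.

For $k\ge1$ introduce
\[
\eta_k(z):=\frac1{\psi(z)}\sum_{n\ge k}\psi_nz^{n-k},\qquad
b_k:=\frac{kf_k}{gN}.
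\]
Both decay geometrically in $k$, uniformly on the closed disc, and
$\sum_kz^k\eta_k=z\psi'/\psi$. Therefore
\begin{equation}\label{XF}
XF=\frac{z_1\phi'(z_1)}{\phi(z_1)}F
=\sum_{k\ge1}z_1^k\Big((1-g)\eta_k(z_1)+gNb_k\Big)F .
\end{equation}
Put $A:=(XF,F)$. Since $\eta_k(z_1)F\in\mathcal H$ and $\Pi F=F$, (\ref{XF})
gives
\[
A=\sum_{k\ge1}\Big((1-g)\big(\eta_k(z_1)F,U_k\big)
+gN\big(b_kF,\Pi U_k\big)\Big).
\]
We now have two expressions for the real number $A$, this one and
(\ref{key}). Using both to expand the squares shows that
\begin{equation}\label{squares}
\Sigma:=\sum_{k\ge1}\Big((1-g)\|U_k-\eta_k(z_1)F\|^2
+gN\|\Pi U_k-b_kF\|^2\Big)=A-2A+B,
\end{equation}
where
\[
\frac B{\|F\|^2}=(1-g)\int\rho\sum_{k\ge1}|\eta_k|^2dm
+\frac1{gN}\sum_{k\ge1}k^2|f_k|^2 .
\]

It remains to evaluate $B-A$. The quantity $w\sum_k|\eta_k|^2$ is the local
Dirichlet integral of $\psi$ \cite{RS91}. From $2\min(l,n)=l+n-|l-n|$ we have,
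on the circle,
\[
w\sum_{k\ge1}|\eta_k|^2=\sum_{l,n\ge0}\min(l,n)\,\psi_l\psi_n^*z^{l-n}
={\rm Re}\,(z\psi'\psi^*)-\tfrac12\Lambda w .
\]
On the other hand, the first equality in (\ref{XF}) gives, on taking real
parts,
\[
\frac A{\|F\|^2}=\int\rho\,\Big(\tfrac12\Lambda f
+(1-g)\,{\rm Re}\,\frac{z\psi'}\psi\Big)dm .
\]
The terms containing $z\psi'/\psi$ cancel in $B-A$. Comparing what is left
with (\ref{Jprime}) yields
\begin{equation}\label{mono}
J'(s)=\frac{2N\,\Sigma}{\|F\|^2}\ge0 .
\end{equation}

Thus $J(s)\le0$ for all $s>0$. Return now to the original $f$ and $w$. As
$s\to0$ we have $f^{(s)}\to f$ and $w^{(s)}\to w$ almost everywhere, and
$D[f^{(s)}]\to D[f]$. By Fatou's lemma,
\begin{equation}\label{fatou}
\log\Big\langle\prod_{j=1}^Ne^{f(z_j)}w(z_j)^{1-g}\Big\rangle-\frac1gD[f]
\le\lim_{s\to0}J(s)\le0,
\end{equation}
which proves (\ref{B}).

To deduce (\ref{A}), let $P$ have density $\rho$ and define Fourier
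coefficients by
\begin{equation}\label{fchoice}
f_0=0,\qquad f_k=gN\rho_k/|k|\quad(k\ne0).
\end{equation}
For $s>0$ the function $f^{(s)}$ is smooth. Let $h$ be bounded and measurable,
and apply the entropy inequality
$H(P|Q_0)\ge\int Y\,dP-\log\langle e^Y\rangle$ to
$Y=\sum_j(f^{(s)}+(1-g)h)(z_j)$. By (\ref{B}) with $w=e^h$,
\[
H(P|Q_0)\ge gN^2\sum_{k\ge1}(2e^{-ks}-e^{-2ks})\frac{|\rho_k|^2}k
+(1-g)N\Big(\int h\rho\,dm-\log\int e^hdm\Big).
\]
The sum increases to $I[\rho]$ as $s\to0$, and the supremum of the last
bracket over $h$ is $\Ent[\rho]$. This proves (\ref{A}).

\subsection{The cases of equality}

Let $\beta<2$, and suppose equality holds in (\ref{B}) with $f_0=0$, $w_0=1$.
By (\ref{mono}) and (\ref{fatou}), $J$ vanishes identically. So at any fixed
$s>0$ every square in (\ref{squares}) is zero:
\[
U_k=\eta_k(z_1)F,\qquad\Pi U_k=b_kF .
\]
Applying $\Pi$ to the first equation gives $N^{-1}\sum_j\eta_k(z_j)=b_k$, and
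so $\eta_k$ is the constant $b_k$. For $k=1$ this says
$\psi=\psi_0/(1-b_1z)$, and then $b_k=\eta_k=b_1^k$. In terms of the original
$f$ and $w$, and with $\mu^*:=e^sb_1$, we obtain
\[
w_k=(\mu^*)^k,\qquad f_k=gN(\mu^*)^k/k\qquad(k\ge1).
\]
Here $|\mu|=|w_1|<1$, as $w$ is a probability density. Hence $w=\pi_\mu$ and
$f=gN\log\pi_\mu+{\rm const}$. Conversely, for $w=\pi_\mu$ and
$f=gN\log\pi_\mu$ both sides of (\ref{B}) equal one.

Next suppose equality holds in (\ref{A}), so that $I[\rho]$ and $\Ent[\rho]$
are finite. Take $w=\rho$ and $f$ as in (\ref{fchoice}), that is
$f(z)=-2gN\int\log|z-z'|\rho(z')\,dm$. This function is bounded below, with
$\int f\rho\,dm=2gNI[\rho]$ and $D[f]=g^2N^2I[\rho]$. Let $Z$ be the l.h.s.\
of (\ref{B}), and let $P'$ be the corresponding weighted ensemble. Then $P$ is
absolutely continuous with respect to $P'$, and
\[
H(P|Q_0)=\F[\rho]+H(P|P')+\big(D[f]/g-\log Z\big).
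\]
The last two terms are non-negative, so both vanish. Thus $P=P'$, and
$P'=Q_\mu$ by the previous paragraph. The converse is (\ref{exact}). This
completes the proof of part (c).

\section{Fluctuation formulas at finite $N$}

\subsection{Linear statistics}

For a smooth linear statistic $A=\sum_jf(z_j)$, the large-$N$ variance in the
ensemble (\ref{pk}) is $(4/\beta)D[f]$ for each $\mu$ \cite{BFP98}. Theorem
\ref{main} supplies a sharp counterpart at finite $N$. For $0<\beta\le2$ and
$D[f]<\infty$, we claim that
\begin{equation}\label{sharp}
\log\Big\langle\prod_{j=1}^Ne^{f(z_j)}\Big\rangle
\le Nf_0+\frac N{1+\beta(N-1)/2}\,D[f].
\end{equation}
To see this, apply (\ref{B}) to the pair $(gNf/a,\ e^{f/a})$, and bound
$\int e^{f/a}dm$ by (\ref{LM}). The coefficient of $f_0$ is then
$(gN^2+(1-g)N)/a=N$, and that of $D[f]$ is $(gN^2+(1-g)N)/a^2=N/a$.

Equality holds in (\ref{sharp}) for $f=a\log\pi_\mu+{\rm const}$. By Theorem
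\ref{main}(c) there are no other cases of equality when $\beta<2$. As
$\beta\to0$, (\ref{sharp}) becomes the Lebedev--Milin inequality, and at
$\beta=2$ it is Szeg\H{o}'s.

Since $D$ is invariant under M\"obius maps of the circle, (\ref{sharp})
transfers to the Poisson kernel. For $0<\beta\le2$, all $N$ and all $|\mu|<1$,
\begin{equation}\label{var}
\int\exp\Big(A-N\int f\pi_\mu\,dm\Big)dQ_\mu\le e^{ND[f]/a},\qquad
{\rm Var}_{Q_\mu}(A)\le\frac{2N}aD[f]\le\frac4\beta D[f].
\end{equation}
The variance bound follows on replacing $f$ by $\epsilon f$ and letting
$\epsilon\to0$.

\subsection{Moments of traces}

Let $p_k:=\sum_jz_j^k$, and let $S_k:=\langle|p_k|^2\rangle$ be the structure
function. Take $F=p_k$ in (\ref{key}). Then $XF=kz_1^k$ and $(XF,F)=kS_k/N$.
Also $U_k$ is the constant $S_k/N$, and $\|U_l\|\ge\|U_k\|$ for $l\le k$
because $M^\dagger$ is a contraction. For $0<\beta\le2$ it follows that
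$kS_k/N\ge((1-g)k+gN)(S_k/N)^2$, that is
\begin{equation}\label{Sk}
S_k\le\frac{kN}{gN+(1-g)k}\qquad(k,N\ge1).
\end{equation}
This bound is rather tight. For $\beta=1$ and $k/N\to\tau\le1$, the known
limit of $S_k/N$ is $2\tau-\tau\log(1+2\tau)$ \cite{Fo10}. The bound is
$2\tau/(1+\tau)$, and the two first differ at order $\tau^4$.

The same identity controls all polynomials in the traces. Let
$\xi_1,\xi_2,\dots$ be independent rotation invariant complex Gaussians with
${\rm E}|\xi_k|^2=kN/a$. Then for $0<\beta\le2$ and any polynomial $\Phi$,
\begin{equation}\label{gauss}
\big\langle|\Phi(p_1,p_2,\dots)|^2\big\rangle
\le{\rm E}\,|\Phi(\xi_1,\xi_2,\dots)|^2 .
\end{equation}
This strengthens the upper bounds of \cite{JM15}, in which the variances are
$2k/\beta$.

For the proof, give the $k$th variable weight $k$. Components of different
weight are orthogonal on both sides, so we may take $\Phi$ homogeneous of
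weight $n$ and use induction on $n$, the case $n=0$ being trivial. With
$F=\Phi(p)$ and $F_k=(\partial_k\Phi)(p)$,
\[
\frac nN\|F\|^2=(XF,F)=\sum_kk\,(F_k,\Pi U_k),\qquad
(XF,F)\ge a\sum_k\|\Pi U_k\|^2,
\]
where the inequality comes from (\ref{key}). By the Cauchy--Schwarz inequality
and the induction hypothesis,
\[
n\|F\|^2\le\frac Na\sum_kk^2\|F_k\|^2
\le\frac Na\sum_kk^2\,{\rm E}|\partial_k\Phi(\xi)|^2=n\,{\rm E}|\Phi(\xi)|^2 .
\]
The last equality is checked on monomials, which are mutually orthogonal.

\subsection{$\beta>2$}

Let $N\ge2$. From $XM=M(X+C)$ we obtain
\[
Xz_1=az_1,\qquad Xz_1^2=(a+1-g)z_1^2+gz_1p_1,\qquad
X(z_1p_1)=z_1^2+az_1p_1 .
\]
Take the inner product of the first equation with $p_1$, and of the other two
with $p_2$. Using the symmetry of $X$ and $Xp_k=kz_1^k$, we find
\[
aS_1=N,\qquad(a+1-g)S_2+g\,(p_1^2,p_2)=2N,\qquad
S_2+a\,(p_1^2,p_2)=2N/a .
\]
Solving these gives
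\begin{equation}\label{S2}
\frac{(a+1-g)S_2}{2N}=1+\frac{g(g-1)}{a(a+1)(a-g)} .
\end{equation}

For small real $\epsilon$ let $dP=(1+\epsilon(p_2+p_2^*))\,dQ_0$. Its density
is $\rho=1+\epsilon(S_2/N)(z^2+z^{-2})$, and so
\[
H(P|Q_0)=\epsilon^2S_2+O(\epsilon^3),\qquad
\F[\rho]=\epsilon^2S_2\,\frac{(a+1-g)S_2}{2N}+O(\epsilon^3).
\]
Since $a-g=1+g(N-2)>0$, the r.h.s.\ of (\ref{S2}) exceeds one when $g>1$. Thus
(\ref{A}) fails, which is the last assertion of Theorem \ref{main}.

\section{The log-gas in a general external field}

\subsection{Accuracy of the lower bound}

Let $\G[\rho]$ be the infimum of $H(P|Q_0)$ over all $P$ with density $\rho$.
This is the exact quantity which (\ref{dyson}) was designed to approximate.

\begin{theorem}\label{lda}
Let $0<\beta\le2$ and $\Ent[\rho]<\infty$. Then
$0\le\G[\rho]-\F[\rho]=o(N)$ as $N\to\infty$. If $\rho$ is smooth and
positive, the difference is bounded uniformly in $N$ and in $\beta\in(0,2]$.
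\end{theorem}

The lower bound is (\ref{A}). For the upper bound we obtain a trial
distribution from $Q_0$ by a change of variables, as is usual for $\beta$
ensembles \cite{Sh14}. Put
\[
\varphi(\theta):=\int_0^\theta\rho(e^{it})\,dt,\qquad
\zeta(e^{i\theta}):=e^{i\varphi(\theta)},\qquad
d_l:=\sum_{k\ge1}\frac1k\Big|\int z^k\zeta^l\rho\,dm\Big|^2 .
\]
The continuous map $\zeta$ carries $\rho\,dm$ to $m$. Note that
$I[\rho]\le\Ent[\rho]<\infty$, by (\ref{A}) with $N=1$.

We first establish the sum rule
\begin{equation}\label{sumrule}
\Ent[\rho]-I[\rho]=2\sum_{l\ge1}d_l .
\end{equation}
Let $\vartheta(x):=\min\{\theta:\varphi(\theta)\ge x\}$ be the generalized
inverse of $\varphi$, and consider the even integrable function
\[
L(t):=\int_0^{2\pi}
\log\frac{|e^{it}-1|}{|e^{i\vartheta(x+t)}-e^{i\vartheta(x)}|}\,\frac{dx}{2\pi}.
\]
The Fourier series of the logarithm gives $L_0=I[\rho]$ and, for $l\ge1$ and
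$\nu:=\zeta^l\rho$,
\[
L_{\pm l}=\sum_{k\ne0}\frac{|\nu_k|^2}{2|k|}-\frac1{2l}.
\]
Termwise integration is justified by Abel summation and dominated convergence,
since $|\nu|=\rho$ has finite energy. Now $d\zeta^l/d\theta=il\nu$, so
$\nu_0=0$ and $\zeta^l$ has Fourier coefficients $l\nu_k/k$ for $k\ne0$.
Parseval's formula for $\int\nu\,\zeta^{-l}dm=1$ therefore reads
$\sum_{k\ne0}|\nu_k|^2/k=1/l$. (This is the symplectic property of
reparametrizations of the circle \cite{NS95}.) Subtracting shows that
$L_{\pm l}=d_l$.

If $\rho$ is smooth and positive, then $L$ is smooth and $L(0)=\Ent[\rho]$,
which is (\ref{sumrule}). For general $\rho$, apply this to $\rho^{(s)}$ and
let $s\to0$. We have $\rho^{(s)}\to\rho$ in $L^1$,
$I[\rho^{(s)}]\to I[\rho]$ and $\Ent[\rho^{(s)}]\le\Ent[\rho]$. Fatou's lemma
then gives $2\sum d_l\le\Ent[\rho]-I[\rho]$. In particular $L$ agrees almost
everywhere with a continuous function whose value at $0$ is
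$I[\rho]+2\sum d_l$.

For the opposite inequality put $q_t(x):=(\vartheta(x+t)-\vartheta(x))/t$,
$0<t<\pi$. This has mean one, and as $t\to0$ it tends to
$1/\rho(e^{i\vartheta(x)})$ for almost every $x$. A chord is no longer than
its arc, so for any $\epsilon>0$
\[
L(t)\ge\log\frac{|e^{it}-1|}t-\epsilon
+\int_0^{2\pi}(\epsilon q_t-\log q_t)\frac{dx}{2\pi}.
\]
The integrand is bounded below, and Fatou's lemma gives
$\liminf_{t\to0}L(t)\ge\Ent[\rho]-\epsilon$. This completes the proof of
(\ref{sumrule}).

Now let $P$ have p.d.f.\
$c_N^{-1}\prod_j\rho(z_j)\prod_{j<k}|\zeta(z_j)-\zeta(z_k)|^\beta$. Its
density is $\rho$. Let $R(t)$ be the two-particle distribution function of
$Q_0$ at angular separation $t$. It is bounded, with $R_0=N(N-1)$ and
$R_{\pm l}=S_l-N$. Hence
\begin{align}
H(P|Q_0)&=N\Ent[\rho]+g\int_0^{2\pi}R(t)L(t)\frac{dt}{2\pi}\nonumber\\
&=N\Ent[\rho]+gN(N-1)I[\rho]+2g\sum_{l\ge1}d_l(S_l-N)\nonumber\\
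&=\F[\rho]+2g\sum_{l\ge1}d_lS_l,\label{trial}
\end{align}
where the last step uses (\ref{sumrule}).

By (\ref{Sk}), $gS_l\le l$. Moreover $S_l/N$ is bounded uniformly in $l$ and
$N$. This follows from (\ref{Sk}) when $\beta<2$, and from the classical value
$S_l=\min(l,N)$ when $\beta=2$. Since $\sum d_l<\infty$, dominated convergence
shows that the last term of (\ref{trial}) is $o(N)$. That term is also at most
$2\sum ld_l$, which is finite when $L$ is smooth. Theorem \ref{lda} follows.

\subsection{The log-gas on the line}

Because (\ref{A}) is M\"obius invariant, it passes to the real line without
loss. For a one-body potential $W$ let
\[
Z_N[W]:=\int_{\R^N}\prod_{j=1}^Ne^{-W(x_j)}\prod_{j<k}|x_j-x_k|^\beta\,dx,
\qquad K_N:=(2\pi)^{gN}c_N .
\]
For a probability measure $\sigma$ on $\R$ write
\[
\ell[\sigma]:=\int\log(1+x^2)\,d\sigma,\quad
I_\R[\sigma]:=-\iint\log|x-y|\,d\sigma\,d\sigma,\quad
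\Ent_\R[\sigma]:=\int\log\frac{d\sigma}{dx}\,d\sigma .
\]
We consider only $\sigma$ with $\ell[\sigma]<\infty$, and set
$\Ent_\R[\sigma]=+\infty$ if $\sigma$ has no density.

Call $V:\R\to(-\infty,\infty]$ confining if it is lower semicontinuous, is
finite on a set of positive capacity, and satisfies
$\liminf_{|x|\to\infty}V(x)/\log(1+x^2)>1$. For such $V$, standard potential
theory \cite[Chapter I]{ST97} shows that
$\mathcal E_V[\sigma]:=I_\R[\sigma]+\int V\,d\sigma$ is weakly lower
semicontinuous and has a finite minimum $E_V$. The minimum is attained at a
unique measure $\sigma_V$, which has compact support, and every minimizing
sequence converges weakly to $\sigma_V$.

\begin{theorem}\label{line}
{\rm(a)} Let $0<\beta\le2$ and $N\ge1$. Let $W:\R\to(-\infty,\infty]$ be
measurable, with $W(x)-a\log(1+x^2)$ bounded below. Then
\begin{equation}\label{Zbound}
Z_N[W]\le K_N\,e^{-\inf_\sigma\mathcal D[\sigma]},\qquad
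\mathcal D[\sigma]:=N\!\int W d\sigma+gN^2I_\R[\sigma]+(1-g)N\Ent_\R[\sigma],
\end{equation}
where the infimum is over $\sigma$ with $\ell[\sigma]$ and $\Ent_\R[\sigma]$
finite.

{\rm(b)} Let $0<\beta<2$ and let $V$ be confining. Then
\begin{equation}\label{free}
\lim_{N\to\infty}\frac1N\Big(\log\frac{Z_N[gNV]}{K_N}+gN^2E_V\Big)
=-(1-g)\Ent_\R[\sigma_V],
\end{equation}
the value $-\infty$ being allowed.
\end{theorem}

To prove (a), put $x=\tan(\theta/2)$ and $h:=a\log(1+x^2)-W$. Then
\[
Z_N[W]=c_N\,2^{-gN(N-1)}\pi^N\Big\langle\prod_{j=1}^Ne^{h(z_j)}\Big\rangle .
\]
If $\sigma$ corresponds to $\rho\,dm$, then
\begin{equation}\label{convert}
I[\rho]=I_\R[\sigma]+\ell[\sigma]-\log2,\qquad
\Ent[\rho]=\Ent_\R[\sigma]+\ell[\sigma]+\log\pi .
\end{equation}
The Gibbs variational principle states that
$\log\langle\prod_je^{h(z_j)}\rangle\ge N\int h\rho\,dm-H(P|Q_0)$ for each $P$
with density $\rho$. When (\ref{convert}) is substituted, the terms in
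$\ell[\sigma]$ cancel, and the principle becomes
\begin{equation}\label{gibbs}
\log\frac{Z_N[W]}{K_N}\ge-\mathcal D[\sigma]-\big(H(P|Q_0)-\F[\rho]\big).
\end{equation}
We may assume $Z_N[W]>0$. Equality then holds in (\ref{gibbs}) for the Gibbs
measure $dP\propto\prod_je^{h(z_j)}dQ_0$. Its density $\rho$ is bounded
because $h$ is bounded above, so all the terms are finite. The bracket is
non-negative by (\ref{A}), and (a) follows.

For (b) take $W=gNV$, which satisfies the hypothesis of (a) for large $N$. If
$\Ent_\R[\sigma_V]<\infty$, then (\ref{gibbs}) with $\sigma=\sigma_V$ and
Theorem \ref{lda} give the lower bound required in (\ref{free}). Otherwise no
lower bound is needed. For the upper bound, by (a) it suffices to show that
\begin{equation}\label{gamma}
\liminf_{N\to\infty}\Big(gN\big(\mathcal E_V[\sigma_N]-E_V\big)
+(1-g)\Ent_\R[\sigma_N]\Big)\ge(1-g)\Ent_\R[\sigma_V]
\end{equation}
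for every sequence $\sigma_N$. We may pass to a subsequence along which the
bracket is bounded above.

Choose $\delta>0$ such that $\tilde V:=V-\delta\log(1+x^2)$ is still
confining. Then $\mathcal E_V=\mathcal E_{\tilde V}+\delta\ell$, and so
$\delta\ell[\sigma_N]\le\mathcal E_V[\sigma_N]-E_{\tilde V}$. By
(\ref{convert}) we also have $\Ent_\R\ge-\ell-\log\pi$. These two bounds force
$\mathcal E_V[\sigma_N]-E_V=O(1/N)$, whence $\sigma_N\to\sigma_V$ weakly.

Both $\mathcal E_{\tilde V}$ and $\delta\ell$ are lower semicontinuous, and
their sum converges to its value at $\sigma_V$. Hence
$\ell[\sigma_N]\to\ell[\sigma_V]$. Since $\Ent[\rho]$ is lower semicontinuous,
(\ref{convert}) now gives
$\liminf\Ent_\R[\sigma_N]\ge\Ent_\R[\sigma_V]$. This implies (\ref{gamma}) and
completes the proof.

For an example, the Laguerre ensemble with exponent $YN$ considered in
\cite{BFP98} corresponds, after scaling, to $V(x)=x-Y\log x$ on $x>0$. Setting
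$V=+\infty$ outside a closed set $K\subset(0,\infty)$ of positive capacity
leaves it confining. For $\beta<2$, (\ref{free}) therefore applies to the
probability that all scaled eigenvalues lie in $K$, however irregular $K$ may
be.

\subsection{The probability of a gap}

Let $E_N(\alpha)$, $0<\alpha<\pi$, be the probability under (\ref{cbe}) that
the arc $|\theta|<\alpha$ is empty. Put $\tau:=\sin(\alpha/2)$ and
$\kappa:=(1-g)^2/(4g)$. We will show that for $0<\beta<2$ and all $N$,
\begin{equation}\label{gap}
E_N(\alpha)\le\big(\cos(\alpha/2)\big)^{gN^2}
\Big(\frac{\cos(\alpha/2)}{1+\tau}\Big)^{(1-g)N}
e^\kappa\Big(1+\frac{4gN\tau}{1-g}\Big)^\kappa .
\end{equation}
The first two factors are Dyson's prediction \cite[Part II]{Dy62}.

Following Csisz\'ar \cite{Cs84}, let $P$ be $Q_0$ conditioned on the event.
Then $H(P|Q_0)=-\log E_N(\alpha)$, so $E_N(\alpha)\le e^{-\F[\rho]}$ by
(\ref{A}). Here $\rho$ is bounded and supported on the arc
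$\alpha\le\theta\le2\pi-\alpha$. Parametrize this arc by
\[
x=y\cot(\theta/2)=\cos\omega,\qquad y:=\tan(\alpha/2),\qquad0\le\omega\le\pi .
\]
With $r:=(1-\tau)/(1+\tau)$ we have
\[
dm=\frac{y\sin\omega\,d\omega}{\pi(x^2+y^2)},\quad
|z-z'|=\frac{2y|x-x'|}{\sqrt{(x^2+y^2)(x'^2+y^2)}},\quad
x^2+y^2=\frac{|1+re^{2i\omega}|^2}{4r}.
\]

Let $\gamma_k:=\int\rho\cos k\omega\,dm$ and $\delta_n:=\gamma_{2n}-(-r)^n$.
The expansion
$-\log|x-x'|=\log2+\sum_{k\ge1}(2/k)\cos k\omega\cos k\omega'$ gives
\begin{equation}\label{gapI}
I[\rho]=-\log(4ry)+\sum_{k\ge1}\frac{2\gamma_k^2}k
-2\sum_{n\ge1}\frac{(-r)^n\gamma_{2n}}n
\ge-\log\cos\frac\alpha2+\sum_{n\ge1}\frac{\delta_n^2}n .
\end{equation}
For the inequality we dropped the odd $k$ and completed the squares.

To bound the entropy, let $0<\epsilon\le1$, $q:=(1-\epsilon)/(1+\epsilon)$ and
$h:=-\log|1-qe^{2i\omega}|$. Since $|1-qe^{2i\omega}|\ge(1+q)\sin\omega$, the
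integral of $e^h\,dm$ over the arc is at most $\cos(\alpha/2)/(1+q)$. Also
$\int h\rho\,dm=\sum_nq^n\delta_n/n-\log(1+qr)$, and
$(1+q)/(1+qr)=(1+\tau)/(1+\epsilon\tau)$. The entropy inequality then yields
\begin{equation}\label{gapS}
\Ent[\rho]\ge\log\frac{1+\tau}{\cos(\alpha/2)}-\epsilon\tau
+\sum_{n\ge1}\frac{q^n\delta_n}n .
\end{equation}

Insert (\ref{gapI}) and (\ref{gapS}) in (\ref{dyson}). Minimizing over each
$\delta_n$, the two series together contribute at least
$\kappa\log(1-q^2)\ge\kappa\log\epsilon$. The choice
$1/\epsilon=1+4gN\tau/(1-g)$ makes $(1-g)N\epsilon\tau\le\kappa$, and
(\ref{gap}) follows.

For a gap of $t$ mean spacings, $\alpha=\pi t/N$, the r.h.s.\ of (\ref{gap})
tends as $N\to\infty$ to
\[
e^\kappa\Big(1+\frac{2\pi gt}{1-g}\Big)^\kappa
\exp\Big(-\frac{g\pi^2t^2}8-\frac{(1-g)\pi t}2\Big).
\]
Valk\'o and Vir\'ag \cite{VV10} proved that the limiting gap probability is
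asymptotic, as $t\to\infty$, to a constant times $t^{\kappa-1/4}$ times the
same exponential. In this regime the bound (\ref{gap}) is therefore too large
only by a factor of order $t^{1/4}$.

\end{document}
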